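# Improved Bounds for the Online Minimization Knapsack Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the online minimization knapsack problem with removable items. Items arrive one at a time, a cover of the knapsack must be kept at small cost, and a dropped item is lost for good. Han and Makino gave an 8-competitive deterministic algorithm, a 2e-competitive randomized algorithm, and a deterministic lower bound of 2. We prove the following, where randomized bounds are against an oblivious adversary.

- (i) There is a $14/3$-competitive deterministic algorithm.
- (ii) There is a randomized algorithm with competitive ratio $2/\ln 2\approx 2.885$.
- (iii) No deterministic algorithm has ratio below 4, and no randomized algorithm has ratio below $\mathrm e\approx2.718$.
- (iv) If every cost is zero or a power of two, the optimal ratio is exactly $7/3$ for deterministic algorithms and exactly 2 for randomized algorithms.

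## 1 Introduction

In the minimization knapsack problem (Min-Knapsack), each item has a size and a cost, and we seek a cheapest set of total size at least 1. In the online version the items are revealed one by one. The algorithm may remove items that it accepted earlier, but it can never recover a rejected or removed item. A cheap item may later fill almost any part of the knapsack. The algorithm must therefore hold a good solution not only for the present demand, but for every smaller demand as well.

**Related work:** Han and Makino [6] introduced the problem and showed that removal is necessary for a bounded competitive ratio. They obtained ratio 8 deterministically and $2\mathrm e\approx5.437$ with randomization, together with a deterministic lower bound of 2. We know of no later improvement of these bounds. They also settled the case in which cost equals size, where the optimal deterministic ratio is the golden ratio.

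The maximization problem with removal has received more attention. It was studied by Iwama and Taketomi [8], with resource augmentation by Iwama and Zhang [9], and with a buffer by Han et al. [7]; see [3, 4] for recent work. The constants 4 and e are the optimal ratios for online bidding [1]. They are also optimal for the universal sequencing problem of Epstein et al. [2], where knapsack solutions for geometrically growing budgets are combined, with all items known in advance.

**Our results:** Table 1 lists our bounds. The deterministic ratio $14/3$ is below even the earlier randomized ratio, and the randomized ratio is within 6.2% of optimal. For arbitrary costs, the exact ratios remain open.

Table 1: Competitive ratios for online Min-Knapsack with removal. New bounds are in bold.

| | deterministic lower | deterministic upper | randomized lower | randomized upper |
|---|---|---|---|---|
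| arbitrary costs [6] | 2 | 8 | – | 2e |
| arbitrary costs | **4** | **14/3** | **e** | **2/ln 2** |
| costs zero or powers of two | **7/3** | **7/3** | **2** | **2** |

The algorithm of [6] keeps a separate greedy solution for each of a geometric sequence of budgets, and allows each to cost twice its budget. We replace these solutions by a single preemptive schedule. Costs are rounded to powers of two, and each item becomes a job whose release time and length both equal its rounded cost. We inspect the schedule once in every interval $[2^k,2^{k+1})$, and the inspections determine which items to keep. Inspecting at midpoints gives the deterministic algorithm, and inspecting at independent random times gives the randomized one.

Several ingredients are borrowed. Geometric cost classes, greedy selection by density, the use of fractional solutions, and zero-cost items in lower bounds all appear in [6]. The schedule is the LP schedule of Goemans et al. [5], and our random inspections resemble their independent $\alpha$-points. The random shift of the rounding grid is the technique of Kao, Reif and Tate [10], also used in [6]. The lower bounds 4 and e come from a simple reduction from online bidding, in the spirit of [1, 2].

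Section 2 fixes the model. Section 3 gives the algorithms, Section 4 gives the general lower bounds, and Section 5 treats costs that are powers of two.

## 2 Preliminaries

An item $f$ has a size $s(f)\ge0$ and a cost $c(f)\ge0$. Both functions extend additively to sets. A *cover* is a set of size at least 1. In each round one item arrives, and the algorithm keeps a subset of its present items and the new one. Whenever the items seen so far form a cover, the items kept must form a cover.

An algorithm is *$R$-competitive* if, on every input that contains a cover, its final cost is at most $R\cdot OPT$, where $OPT$ is the least cost of a cover. A randomized algorithm must keep a cover for every outcome of its random choices. Its cost is taken in expectation, with the input fixed in advance.

As required in [6], our algorithms never consult a dropped item. They use only the items held, their order of arrival, the new item, and random choices independent of the input. Our lower bounds do not need this restriction.

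An item of cost zero is *free*. The *demand* $q$ is 1 minus the total size of the free items seen so far, so it never increases. Our algorithms keep all free items, and keep nothing else once $q\le0$. They keep every item until a cover exists. It remains to handle the rounds in which
$$0<q\le s(D),$$
where $D$ is the set of non-free items seen so far. In Section 3, "item" means non-free item.

For a parameter $\xi\in[0,1)$, define the *weight* of an item by $w(f)=2^{\lfloor\log_2c(f)-\xi\rfloor}$. Then
$$2^\xi w(f)\le c(f)<2^{\xi+1}w(f).\tag{1}$$
Powers of two may have negative exponents. We write
$$b=\min\{w(O)\mid O\subseteq D,\ s(O)\ge q\}$$
for the optimal weight, and $w_0$ for the smallest weight in $D$.

## 3 Algorithms for the general case

We design an algorithm for the weights and then return to costs through (1). The word "time" always refers to the auxiliary schedule below, and "round" refers to the online input.

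### 3.1 An auxiliary schedule

The *density* of $f$ is $s(f)/w(f)$. Rank the items by decreasing density, breaking ties in favor of earlier arrival, and write $f\succ f'$ if $f$ ranks higher. The symbol $\bot$ stands for idleness and ranks below all items.

For a set $A$ of items, the schedule $S(A)$ is defined on one machine. Item $f$ is released at time $w(f)$ and needs $w(f)$ units of processing. At every time the machine runs the highest-ranked item that is released and unfinished. Let $z_A(t)$ be the item running at time $t$, or $\bot$. Let $V_A(t)$ be the size processed before $t$, where a running item contributes at the rate of its density. Thus $V_A(t)\le s(A)$, with equality for large $t$. Put
$$\mathrm{Top}_A(t)=\{f\in A\mid w(f)\le t,\ f\succeq z_A(t)\}.$$
Each item of this set is either finished by time $t$ or running at $t$.

A *period* is an interval $[2^k,2^{k+1})$. Items are released only at the starts of periods. Hence, within a period, $z_A(t)$ can only fall in rank and $\mathrm{Top}_A(t)$ can only grow. A *slice* is a maximal subinterval $J=[a,\tau)$ of a period on which $z_A$ is constant. We call this constant $z$ the item of $J$, allowing $z=\bot$. The set $\mathrm{Top}_A(t)$ is also constant on $J$, and we denote it by $\mathrm{Top}_A(J)$.

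Let $w_A$ be the smallest weight in $A$. If $a\ge w_A$, the *base* of $J$ is the least $u\ge w_A$ such that $z_A(t)\succeq z$ throughout $[u,\tau)$. An item is *open* at time $t$ if it has run before $t$ but is not finished by $t$.

**Lemma 1** *Let $A\subseteq B$ and $t>0$.*

- *(i) $z_A(t)\preceq z_B(t)$. Hence $V_A(t)\le V_B(t)$ and $\mathrm{Top}_B(t)\cap A\subseteq \mathrm{Top}_A(t)$.*
- *(ii) Every item of $A$ is processed before $t$ at least as much in $S(A)$ as in $S(B)$.*
- *(iii) If $\mathrm{Top}_B(t)\subseteq A$, then the slice containing $t$ is the same in both schedules, with the same item and the same set $\mathrm{Top}$. Its base is also the same, unless the slice is idle.*

*Proof.* The items ranked at least $f$ are scheduled as if the others were absent. One of them runs at $t$ if and only if, for some $t'\le t$, those released in $[t',t]$ have total weight greater than $t-t'$. Adding items preserves this condition, which proves (i).

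An item $f$ runs during the first $w(f)$ units of time after its release at which no higher-ranked item runs. By (i), every such time for $B$ is also such a time for $A$. This proves (ii).

For (iii), up to the end of the period containing $t$, the processing of the items of $\mathrm{Top}_B(t)$ depends on no other item. It is therefore the same in both schedules. $\square$

**Lemma 2** *Let $J=[a,\tau)$ be a slice of $S(A)$ with item $z$ and base $u$, and let $T\ge w_A$ be a power of two.*

- *(i) The base $u$ is a power of two and is at most the start of the period of $J$. All items $f\succeq z$ with $w(f)<u$ are finished by time $u$. The numbers $a$ and $\tau$, and the processing that $z$ receives before $\tau$, are multiples of $u$.*
- *(ii) Apart from $z$, the items open at $\tau$ are exactly those open at $u$. They do not run in $[u,\tau)$.*
- *(iii) The items open at $T$ have received at most $T/2$ units of processing in total, and need at most $T/2$ more.*
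- *(iv) The items that run before $T$ weigh at most $3T/2$. If $z\ne\bot$, the items that run before $\tau$ weigh at most $a+w(z)+u/2$. They weigh at most $\tau+u/2$ if $\tau$ is not the end of a period.*

*Proof.* (i) Ranks do not rise within a period, so $u$ is at most the start of the period of $J$. If $u=w_A$, no item is lighter than $u$. Otherwise $z_A(t)\prec z$ just before $u$. Then all items $f\succeq z$ released before $u$ are finished, and $u$ is a release time. In either case, the items running in $[u,\tau)$ have release times and lengths that are multiples of $u$. So all changes in $[u,\tau]$ occur at multiples of $u$.

(ii) An item open at $u$ is lighter than $u$, so by (i) it ranks below $z$. An item other than $z$ that is open at $\tau$ was released and unfinished at $a$, so it also ranks below $z$. Items below $z$ do not run in $[u,\tau)$.

(iii) We use induction on $T$. Nothing is open at $w_A$. For larger $T$, let the slice ending at $T$ have item $y$ and base $v\le T/2$. By (ii) and induction, the open items other than $y$ contribute at most $v/2$ to each total. If $y$ is open at $T$, its processed and remaining parts are positive multiples of $v$ with sum $w(y)\le T/2$. Each part is then at most $T/2-v$.

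(iv) The weight of the items that have run is the processing done plus the processing still needed by the open items. Apply (iii) at $T$ for the first bound. For the others, apply (ii), and (iii) at $u$. Note that only $z$ runs in $[a,\tau)$, and that $z$ finishes at $\tau$ unless the period ends there. $\square$

We next compare the schedule with the optimum. From now on, $\mathrm{Top}$ without a subscript refers to $S(D)$, as do slices and bases unless stated otherwise.

A set $U\subseteq D$ is *upper* if $f\in U$ and $f'\succ f$, with $f'\in D$, imply $f'\in U$. We say that $P\subseteq D$ *secures $g$ at time $t$* if the following holds:

> For every upper set $U$ and every $O\subseteq U$ with $w(O)<g$, the schedule $S(D)$ spends at least $w(O)$ units of time before $t$ on items of $P\cap U$.

This property persists when $P$ or $t$ grows. Every set secures $w_0$ at time $w_0$, since $O$ must then be empty.

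**Lemma 3** *Let $P\subseteq D$, and let $J=[a,\tau)$ be a slice with base $u$.*

- *(i) If $P$ secures $g$ at time $t$ and $V_P(t)<q$, then $b\ge g$.*
- *(ii) If $P\supseteq\mathrm{Top}(J)$ and $P$ secures some $g\le u$ at time $u$, then $P$ secures $\tau-u+g$ at time $\tau$.*
- *(iii) If $T\ge w_0$ is a power of two and $V_D(T)<q$, then $b\ge T$.*
- *(iv) $V_{\mathrm{Top}(J)}(\tau)\ge V_D(a)$.*

*Proof.* By Lemma 1 (ii), $V_P(t)$ is at least the size that $S(D)$ processes on items of $P$ before $t$. We use this in (i) and (iv). Let $z$ be the item of $J$.

(i) Suppose that $b<g$, and let $O$ attain $b$. List $D$ by rank, with densities $\rho_1\ge\rho_2\ge\cdots$, and put $\rho_{|D|+1}=0$. Let $U_j$ consist of the first $j$ items, and let $t_j$ be the time spent on $P\cap U_j$ before $t$. Then
$$V_P(t)\ge\sum_j(\rho_j-\rho_{j+1})t_j\ge\sum_j(\rho_j-\rho_{j+1})w(O\cap U_j)=s(O)\ge q,$$
a contradiction.

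(ii) Let $U$ be upper, and let $O\subseteq U$ satisfy $w(O)<\tau-u+g\le\tau$. All items of $O$ are released by time $a$. If $z\notin U$, they all outrank $z$. They are then finished by time $a$ and belong to $P$, as required.

If $z\in U$, all of $[u,\tau)$ is spent on $P\cap U$. This suffices when $w(O)\le\tau-u$. Otherwise, add up the items of $O$ in nonincreasing order of weight. The items of weight at least $u$ sum to a multiple of $u$ below $\tau$, hence to at most $\tau-u$. Each later weight divides both $u$ and the current sum. So some partial sum equals $\tau-u$. The remaining items weigh less than $g$, and at least their weight is spent on $P\cap U$ before $u$.

(iii) The set $D$ secures $T$ at time $T$. This follows by induction, applying (ii) to the slice ending at $T$. Now use (i).

(iv) Any item outside $\mathrm{Top}(J)$ that runs before $a$ ranks below $z$, so it does so only before $u$. Since $u\le\tau-a$, the size processed on such items is at most the size processed during $J$. $\square$

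### 3.2 The algorithm

Before the input starts, fix a *probe* $\ell_k\in[2^k,2^{k+1})$ for each integer $k$. We use two rules.

- *Midpoint probes:* $\ell_k=\frac32\cdot2^k$.
- *Random probes:* the $\ell_k$ are independent, each uniform in its period.

Only finitely many probes matter in a round, so they can be drawn when first needed. Let $F$ be the set of items held.

> **Algorithm P** (one round with $0<q\le s(D)$)
>
> 1. Let $E$ consist of $F$ and the new item, if it is not free.
> 2. Let $\sigma$ be the first time with $V_E(\sigma)\ge q$. Let $J^*=[a^*,\tau^*)$ be the slice of $S(E)$ with $a^*<\sigma\le\tau^*$.
> 3. Put $K^*:=\mathrm{Top}_E(J^*)\cup\bigcup_{\ell_k<\tau^*}\mathrm{Top}_E(\ell_k)$.
> 4. If $V_{K^*}(\tau^*)\ge q$, then *trim*: set $F:=K^*$. Otherwise *fall back*: let $F$ be the set of items that run before $\tau^*$ in $S(E)$.

In both outcomes, $K^*\subseteq F$, and every item of $F$ runs before $\tau^*$ in $S(E)$. So Lemma 2 (iv), applied to $S(E)$, always bounds $w(F)$. Below, $F$ denotes the set held at the end of the round.

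The algorithm sees $S(E)$ rather than $S(D)$, but the two agree where it matters. Call a time *protected* if it lies in some $[2^k,\ell_k]$. Call a time $t$, or the slice containing it, *clean* if $\mathrm{Top}(t)\subseteq E$. By Lemma 1 (iii), a clean slice is a slice of both schedules.

**Lemma 4** *In every round, Step 2 is well defined and the following hold.*

- *(i) Every protected time $t<\tau^*$ is clean.*
- *(ii) $V_F(\tau^*)\ge q$, and $\mathrm{Top}(t)\subseteq F$ for every protected $t<\tau^*$.*

*In particular, the algorithm keeps a cover.*

*Proof.* We use induction on the rounds. In the first round in which P is used, $E=D$, so $\sigma$ exists and (i) holds.

In a later round, let $D',F',q',\tau'$ be the values of $D,F,q,\tau^*$ from the preceding round. Then $V_E(\tau')\ge V_{F'}(\tau')\ge q'\ge q$, so $\sigma$ exists and $\sigma\le\tau'$. For a protected $t<\sigma$, Lemma 1 (i) gives
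$$\mathrm{Top}(t)\subseteq\mathrm{Top}_{D'}(t)\cup(D\setminus D')\subseteq E.$$
If a protected $t$ lies in $[\sigma,\tau^*)$, then $a^*<\sigma$ is protected too, and hence clean. So $J^*$ is a clean slice, and $t$ is clean. This proves (i).

Step 4 ensures $V_F(\tau^*)\ge q$, since falling back does not change the schedule before $\tau^*$. Let $t<\tau^*$ lie in $[2^k,\ell_k]$. By (i), $\mathrm{Top}(t)=\mathrm{Top}_E(t)$. This set is contained in $\mathrm{Top}_E(\ell_k)$ if $\ell_k<\tau^*$, and in $\mathrm{Top}_E(J^*)$ otherwise. Hence it is contained in $K^*\subseteq F$. $\square$

For a power of two $T\ge w_0$, put
$$K(T)=\bigcup_{\ell_k<T}\mathrm{Top}(\ell_k).$$
By Lemma 4, $K(T)\subseteq K^*$ whenever $T\le\tau^*$. Define $\gamma(w_0)=w_0$, and for $T>w_0$ define
$$\gamma(T)=\tau-u+\gamma(u),\tag{2}$$
where $\tau$ and $u$ are the end and the base of the slice containing the probe in $[T/2,T)$. Since $T/2\le\tau-u$ and $\tau\le T$, induction gives $T/2<\gamma(T)\le T$.

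**Lemma 5** *Let $J=[a,\tau)$ be a slice with base $u$. If $P\supseteq K(u)\cup\mathrm{Top}(J)$ and $V_P(\tau)<q$, then*
$$b\ge\tau-u+\gamma(u)\ge\tau-u/2.$$

*Proof.* By induction and Lemma 3 (ii), $K(T)$ secures $\gamma(T)$ at time $T$ for every $T$. Apply this with $T=u$, and then use Lemma 3 (ii) and (i). $\square$

Multiplying all weights and probes by a power of two does not change the decisions of P. We use this freely to move a period of interest to $[1,2)$.

### 3.3 A deterministic algorithm

Throughout this subsection we use midpoint probes. The next lemma balances the weight of the items retained against the budget they secure.

**Lemma 6** *Let $T\ge w_0$ be a power of two. Let $U$ be an upper set whose items of weight less than $T$ are all finished by time $T$ in $S(D)$, and put*
$$P=K(T)\cup\{f\in U\mid w(f)<T\}.$$
*Then $P$ secures, at time $T$, some $g\le T$ with $w(P)+T\le\frac73g$.*

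*Proof.* We use induction on $T$. For $T=w_0$, the set $P$ is empty and we take $g=T$. Otherwise scale so that $T=2$.

Let $J=[a,\tau)$ be the last slice in $[1,2)$ that either contains $3/2$ or has its item in $U$. Let $z$ be its item and $u$ its base. Then $\tau>3/2$ and $\mathrm{Top}(J)\subseteq P$, and no item of $U$ runs in $[\tau,2)$.

Put $U'=U\cup\{f\in D\mid f\succeq z\}$, which is an upper set. Its items of weight less than $u$ are finished by time $u$. For those ranked at least $z$, this is Lemma 2 (i). The others are finished by time 2 and do not run in $[u,2)$. By induction, the set
$$P'=K(u)\cup\{f\in U'\mid w(f)<u\}\subseteq P$$
secures at time $u$ some $g'\le u$ with $w(P')+u\le\frac73g'$. By Lemma 3 (ii), $P$ secures $g=\tau-u+g'\le2$ at time 2.

We claim that every $f\in P\setminus P'$ satisfies $f\succeq z$ and $w(f)\ge u$. If $f\in U$, then $w(f)\ge u$ because $f\notin P'$. So $f$ runs in $[u,\tau)$, and $f\succeq z$. Otherwise $f\in\mathrm{Top}(\ell)$ for a probe $\ell\in[u,\tau)$. Then $f\succeq z$, and again $w(f)\ge u$ because $f\notin P'$.

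These items do not run before $u$, and all except possibly $z$ are finished by $\tau$. Let $r$ be the processing that $z$ still needs at $\tau$, with $r=0$ if $z=\bot$. Then $w(P\setminus P')\le\tau-u+r$, and therefore
$$\tfrac73g-w(P)-2\ \ge\ \tfrac43\tau-\tfrac13u-r-2.$$
We show that the right side is nonnegative.

- If $\tau<2$, then $r=0$. As $\tau\in(3/2,2)$ is a multiple of $u$, we have $\tau\ge3/2+u$. The right side is at least $u$.
- If $\tau=2$ and $r=0$, the right side is $(2-u)/3>0$.
- If $\tau=2$ and $r>0$, then $z\notin U$, so $J$ contains $[3/2,2)$. Thus $r\le1/2$. Since $r$ is a positive multiple of $u$, also $u\le1/2$. The right side is at least $\frac23-\frac16-\frac12=0$. $\square$

**Lemma 7** *With midpoint probes, $w(F)\le\frac73b$ after every round.*

*Proof.* Scale so that $J^*\subseteq[1,2)$. Let $z$ and $u$ be the item and the base of $J^*$ in $S(E)$. Note that $w(z)\le1$ and $V_E(a^*)<q$. If $a^*\le3/2$, then $J^*$ is clean by Lemma 4.

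*Case 1: $a^*=1$ and the algorithm trims.* Apply Lemma 6 with $T=1$ and $U=\{f\in D\mid f\succ z\}$. This is allowed because $z$ runs at time 1. No item of $U$ has weight exactly 1, so $F=P\cup\{z\}$. Since $V_P(1)\le V_E(1)<q$, Lemma 3 (i) gives $b\ge g$. Hence $w(F)\le w(P)+1\le\frac73b$.

*Case 2: $a^*=1$ and the algorithm falls back.* Lemma 5, applied to $K^*$ and $J^*$, gives $b\ge\tau^*-u/2\ge1+u/2$. By Lemma 2 (iv), $w(F)\le2+u/2\le2b$.

*Case 3: $1<a^*\le3/2$.* Put $\delta=a^*-1$. The slice ending at $a^*$ is clean; let $u'$ be its base. Both $u$ and $u'$ divide $\delta$, so both are at most $\delta$. Lemma 5, applied to $E$ and that slice, gives $b\ge a^*-u'/2\ge1+\delta/2$. By Lemma 2 (iv),
$$w(F)\le a^*+1+u/2\le2+\tfrac32\delta\le\tfrac73(1+\delta/2)\le\tfrac73b.$$

*Case 4: $a^*>3/2$.* The slice containing $3/2$ is clean, so it ends at some $\tau\le a^*<2$. Its base $u'$ satisfies $\tau\ge3/2+u'$. Lemma 5, applied to $E$, gives $b\ge3/2$. By Lemma 2 (iv), $w(F)\le3\le2b$. $\square$

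**Theorem 1** *Algorithm P with $\xi=0$ and midpoint probes is a deterministic $14/3$-competitive algorithm for online Min-Knapsack with removal.*

*Proof.* Lemma 4 gives feasibility. By (1) and Lemma 7, $c(F)\le2w(F)\le\frac{14}3b\le\frac{14}3OPT$. $\square$

### 3.4 A randomized algorithm

We now use random probes, with $\xi$ fixed for the moment. Fix the input up to the current round. Then $D$, $q$, $b$ and $S(D)$ do not depend on the probes, although $E$ does.

**Lemma 8** *For every power of two $T\ge w_0$, the variable $\gamma(T)$ stochastically dominates the uniform distribution on $[T/2,T)$.*

*Proof.* This is clear for $T=w_0$. For larger $T$, condition on the slice $[a,\tau)$ containing the probe in $[T/2,T)$, and let $u$ be its base. The variable $\gamma(u)$ depends only on earlier probes. By induction and (2), $\gamma(T)$ conditionally dominates the uniform distribution on $[\tau-u/2,\tau)$. Since $a\le\tau-u$, it also dominates the uniform distribution on $[a,\tau)$, which is the conditional distribution of the probe. Averaging over the slices proves the lemma. $\square$

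For an item $f$ open at a power of two $T\ge w_0$ in $S(D)$, let $p_T(f)$ be its processing before $T$. Let $\chi_T(f)$ be 1 if $f$ runs at some probe before $T$, and 0 otherwise. Define
$$\varepsilon(T)=\sum_{f\text{ open at }T}\bigl(w(f)\chi_T(f)-p_T(f)\bigr).$$
An item $f$ runs only in periods of length at least $w(f)$, so $\Pr[\chi_T(f)=1]\le p_T(f)/w(f)$. Together with Lemma 2 (iii), this gives
$$\mathbb E[\varepsilon(T)]\le0\qquad\text{and}\qquad\varepsilon(T)\ge-T/2.\tag{3}$$

**Lemma 9** *With random probes, $\mathbb E[w(F)]\le2b$ after every round.*

*Proof.* Let $\sigma_D$ be the first time at which $V_D$ reaches $q$, and scale so that $1<\sigma_D\le2$. Then $\sigma\ge\sigma_D$ by Lemma 1, and $b\ge1$ by Lemma 3 (iii). Call an outcome *good* if $\gamma(2)>b$, and *bad* otherwise. By Lemma 8,
$$\Pr[\text{bad}]\le b-1.\tag{4}$$

Let $J_0$ be the slice containing $\ell_0$. Let $L=[p,2)$ be the last slice in $[1,2)$, with item $y$ and base $v$. If $p>1$, let $L^-=[p^-,p)$ be the preceding slice. Put
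$$X=2+\varepsilon(2),\qquad X'=2+\varepsilon(v).$$
By (3), both variables are at least 1 and have expectation at most 2. Let $M$ be the set of items that, in $S(D)$, are finished by time 2 or run at a probe before 2. Then $K(2)\subseteq M$ and $w(M)\le X$.

We establish four facts, each valid for every choice of the probes.

**(a)** *If $J_0=L$, then $X\ge X'$. Otherwise $X\le X'$.*

By Lemma 2 (ii), $X-X'$ is the term of $y$ in $\varepsilon(2)$ if $y$ is open at 2, and is zero otherwise. The term is nonnegative when $J_0=L$. Suppose that $J_0\ne L$, and let $u^-$ be the base of $L^-$. If $y$ had run before $p$, it would be open at $p$, and hence at $u^-$. This would give $w(y)<u^-\le2-p$, which is impossible because $y$ runs throughout $L$. So $y$ runs at no probe before 2, and its term is negative.

**(b)** *If $J^*$ is a clean slice in $[1,2)$ other than $L$, then $w(F)\le X'$.*

Let $u$ be the base of $J^*$. Then $\tau^*\le2-u$. Also $v\le u$, since $y$ ranks below the item of $J^*$. By Lemma 2 (iv) and (3),
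$$w(F)\le\tau^*+u/2\le2-v/2\le X'.$$

**(c)** *In a good outcome, either $J^*$ is a clean slice in $[1,2)$ that precedes $J_0$, or $J^*=J_0$ is clean and $w(F)\le X$.*

If $\tau^*\le\ell_0$, then $J^*$ consists of protected times in $[1,2)$, and the first alternative holds. Suppose that $\tau^*>\ell_0$. Then $J_0$ is clean and $K(2)\subseteq E$. Let $\tau_0$ be the end of $J_0$. Since $\gamma(2)>b$, Lemma 5 and (2) give $V_{K(2)}(\tau_0)\ge q$. Hence $\sigma\le\tau_0$, so $J^*=J_0$ and $K^*=K(2)$. The algorithm trims, and $F=K(2)\subseteq M$.

**(d)** *In every outcome, $w(F)\le X+2$.*

If $\sigma\le2$, then $w(F)\le3\le X+2$ by Lemma 2 (iv). Otherwise time 2 is clean. Let $J=[2,\tau)$ be the slice containing it. By Lemma 3 (iv),
$$V_{\mathrm{Top}(J)}(\tau)\ge V_D(2)\ge q.$$
Hence $J^*=J$, and the algorithm trims to $F=K(2)\cup\mathrm{Top}(J)$. This set is contained in $M$ together with the item of $J$, whose weight is at most 2.

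We finish with two cases. Which one applies does not depend on the probes.

*Case 1: $p=1$ or $\sigma_D>p^-$.* Consider a good outcome in which $J^*$ precedes $J_0$. Since $\sigma\ge\sigma_D$, we must have $J^*=L^-$ and $J_0=L$. Then $w(F)\le X'\le X$ by (a) and (b). With (c) and (d), every outcome satisfies
$$w(F)\le X+2\cdot\mathbf 1[\text{bad}].$$

*Case 2: $p>1$ and $\sigma_D\le p^-$.* Suppose first that $J_0=L$. We claim that $\tau^*\le p$. Otherwise $L^-$ is clean, and Lemma 3 (iv) gives $V_E(p)\ge V_D(p^-)\ge q$. Since $L^-$ is then a slice of $S(E)$, this forces $\tau^*\le p$ after all. Thus $J^*$ consists of protected times before $p$, and $w(F)\le X'$ by (b).

If $J_0\ne L$, then $X\le X'$ by (a). A good outcome has $w(F)\le X'$ by (b) and (c), and a bad outcome has $w(F)\le X'+2$ by (d). So every outcome satisfies
$$w(F)\le X'+2\cdot\mathbf 1[\text{bad}].$$

In both cases, (3) and (4) give $\mathbb E[w(F)]\le2+2(b-1)=2b$. $\square$

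**Theorem 2** *Algorithm P with random probes, and with $\xi$ drawn independently and uniformly from $[0,1)$, is $(2/\ln2)$-competitive against an oblivious adversary.*

*Proof.* Lemma 4 gives feasibility for every outcome. Let $O$ be the set of non-free items of a cheapest cover. By (1) and Lemma 9,
$$\mathbb E[c(F)\mid\xi]\le2^{\xi+1}\cdot2b\le4\cdot2^\xi w(O).$$
For each item $f$, the fractional part of $\log_2c(f)-\xi$ is uniform in $[0,1)$. Therefore
$$\mathbb E[2^\xi w(f)]=c(f)\int_0^12^{-x}\,dx=\frac{c(f)}{2\ln2}.$$
Summing over $O$ gives $\mathbb E[c(F)]\le(2/\ln2)\,OPT$. $\square$

## 4 Lower bounds for the general case

In *online bidding* over a universe $x_1<\cdots<x_n$ of positive numbers, a strategy is a set of bids from the universe that contains $x_n$. Against a threshold $x_i$, it pays all bids up to and including the first one that is at least $x_i$. It is $R$-competitive if its payment, in expectation if it is randomized, is at most $Rx_i$ for every $i$.

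We use the following result of Chrobak, Kenyon, Noga and Young [1, Theorem 4(b) of the extended abstract]. For every $R<4$ there is an $n$ such that no deterministic strategy is $R$-competitive over $\{1,\dots,n\}$. The same holds for randomized strategies and every $R<\mathrm e$.

**Lemma 10** *An $R$-competitive algorithm for online Min-Knapsack with costs in $\{0,x_1,\dots,x_n\}$ yields an $R$-competitive bidding strategy over $\{x_1,\dots,x_n\}$. The strategy is deterministic if the algorithm is.*

*Proof.* Let $d_j$ have size $2^{j-n}$ and cost $x_j$. The input $I_i$ consists of $d_1,\dots,d_n$, followed by $n-i$ free items of sizes $2^{-1},2^{-2},\dots,2^{i-n}$. Its final demand is $s(d_i)$, which exceeds $s(d_1)+\cdots+s(d_{i-1})$. Thus every cover contains some $d_j$ with $j\ge i$, and the optimal cost is $x_i$.

Each $I_i$ is a prefix of $I_1$. Run the algorithm on $I_1$, and let $m_i\ge i$ be the largest index of an item $d_j$ held at the end of $I_i$. Dropped items do not return. Hence $m_1\le\cdots\le m_n=n$, and $d_{m_1},\dots,d_{m_i}$ are all held at the end of $I_i$.

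Use the bid set $\{x_{m_1},\dots,x_{m_n}\}$. Against $x_i$, only bids among $x_{m_1},\dots,x_{m_i}$ are paid. So the payment is at most the algorithm's cost on $I_i$. $\square$

Lemma 10 and the cited result give the following theorem.

**Theorem 3** *For online Min-Knapsack with removal, every deterministic algorithm has competitive ratio at least 4. Every randomized algorithm has competitive ratio at least $\mathrm e$, even against an oblivious adversary.*

## 5 A special case where the costs are powers of two

In this section every cost is zero or a power of two. The instances behind the lower bound 2 in [6] are of this kind. We show that Lemmas 7 and 9 are best possible, so that no better algorithm for the rounded weights alone exists.

**Lemma 11** *For such costs, no randomized algorithm has competitive ratio below 2.*

*Proof.* Apply Lemma 10 with $x_i=2^i$. Let the bids be $y_1<\cdots<y_m=2^n$, and put $y_0=1$. The bid $y_k$ is paid exactly when the threshold exceeds $y_{k-1}$. Hence
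$$\sum_{i=1}^n\frac{\text{payment against }2^i}{2^i}=\sum_{k=1}^my_k\Bigl(\frac1{y_{k-1}}-2^{-n}\Bigr)\ge\sum_{k=1}^m\frac{y_k}{y_{k-1}}-2\ge2n-2.$$
The last step uses $2^j\ge2j$ for integers $j\ge1$. Taking expectations shows that the ratio is at least $2-2/n$ for every $n$. $\square$

**Lemma 12** *For such costs, no deterministic algorithm has competitive ratio below $7/3$.*

*Proof.* Suppose that an algorithm is $R$-competitive with $R<7/3$. Choose $m,n\ge2$ such that, with $\delta=2^{1-m}$,
$$R<\frac{7-\delta}3\qquad\text{and}\qquad R<\frac73-\frac43\cdot4^{-n}.$$
Put $\lambda_k=8^{k-n}$, and write items as (size, cost). The adversary uses the following items.

- One item $h=(1,4^n)$.
- A *chain* $d_i=(2^{-i}\lambda_0,\,2^{-i})$ for $1\le i\le m$.
- For each $0\le k<n$, a *group* consisting of $y_k=(2\lambda_k,\,2\cdot4^k)$, $g_k=(\lambda_k,\,4^k)$, $g_k'=(2\lambda_k,\,4^k)$, and a *reserve* item $g_k''=(2\lambda_k,\,4^k)$.

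For each $k\le n$, the chain and the groups below $k$ have total size less than $\lambda_k$.

All items other than the reserves are given first. A *situation* is the state reached after these items, then any number of reserves, and then any number of free items. In a situation, the adversary can lower the demand to any smaller positive value by giving a free item.

*Claim 1. In every situation with $q\ge\lambda_0$, the algorithm holds $d_1,\dots,d_{m-1}$, whose total cost is $1-\delta$.*

Suppose that $d_i$ is missing, with $i<m$. Lower the demand to $s(d_i)$, so that $OPT\le2^{-i}$. The cheaper chain items do not meet this demand, so the algorithm must hold an item of cost at least $2^{1-i}$. If it still holds $d_{i+1}$, its ratio is at least $5/2$. Otherwise, lowering the demand to $s(d_{i+1})$ forces ratio at least 4. This proves the claim.

Let $\mu_k=4\lambda_k$ if $g_k''$ has not been given, and $\mu_k=5\lambda_k$ if it has. In either case, the cheapest way to reach size $\mu_k$ with the given items of group $k$ costs exactly $3\cdot4^k$.

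*Claim 2. In every situation with $q\ge5\lambda_k$, the held items of group $k$ have total size at least $\mu_k$.*

We use induction on $k$. Suppose that the claim fails, so that the held size in group $k$ is at most $\mu_k-\lambda_k$. Lower the demand to $\mu_k$, so that $OPT\le3\cdot4^k$. The algorithm must hold $h$ or an item of a higher group, at cost at least $4\cdot4^k$. By Claim 1 and induction, the held items of the chain and the lower groups cost at least
$$1-\delta+\sum_{j<k}3\cdot4^j\ge(1-\delta)4^k.$$
If the algorithm still holds cost at least $2\cdot4^k$ in group $k$, its ratio is at least $(7-\delta)/3>R$.

Otherwise it holds size at most $2\lambda_k$ in group $k$. Lower the demand to $3\lambda_k$. Now $OPT\le2\cdot4^k$, using $g_k$ and $g_k'$. The algorithm still needs $h$ or an item of a higher group, and the bound for the chain and the lower groups still applies. Its ratio is at least $(5-\delta)/2>R$. This proves the claim.

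Finally, consider an adversary that gives no free items, so that $q=1$. By Claim 2, the held cost in group $k$ is always at least $3\cdot4^k$. Whenever it equals $3\cdot4^k$ in a group whose reserve has not been given, the adversary gives $g_k''$. Just before this, Claim 2 shows that the held items of the group are exactly $y_k$ and $g_k'$. From then on, Claim 2 forces the algorithm to hold all of $y_k,g_k',g_k''$, at cost $4^{k+1}$.

The process stops after at most $n$ reserves. At that point the held cost in every group $k$ is at least $4^{k+1}$. Every cover contains $h$, so $OPT=4^n$, while the algorithm pays at least
$$4^n+\sum_{k=0}^{n-1}4^{k+1}=\frac73\cdot4^n-\frac43>R\cdot4^n.$$
This is a contradiction. $\square$

**Theorem 4** *If every cost is zero or a power of two, the optimal competitive ratio for online Min-Knapsack with removal is $7/3$ for deterministic algorithms, and 2 for randomized algorithms against an oblivious adversary.*

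*Proof.* With $\xi=0$, weights equal costs, so Lemmas 7 and 9 give the upper bounds. Lemmas 11 and 12 give the lower bounds. $\square$
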